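# LOCAL POLYNOMIAL FITTING AND PINSKER'S BOUND IN NONPARAMETRIC AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

We ask whether weighted local polynomial fitting can approach the sharp minimax risk for an autoregression function in a Sobolev class of order $\beta$. It can for $\beta=1$ and for no $\beta\ge2$, even if the degree and the nonnegative weights vary freely with the sample size, the location and the design. The least possible relative excess risk has exact order $1/\beta$. The reason is that a Cauchy transform of the weights of any such fit has no zeros in the upper half-plane, whereas that of Pinsker's kernel has. We also show that, as $\beta\to\infty$, the efficiency of the best window tends to one if and only if the degree grows faster than $\beta$.

Key words: Cauchy transform, equivalent kernel, local polynomial estimator, nonparametric autoregression, Pinsker's constant.

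2020 Mathematics Subject Classification: Primary 62G05; secondary 62M05, 62C20, 30E20.

## 1. Introduction

The aim of this paper is to decide whether local polynomial fitting is an asymptotically minimax method in Sobolev classes. It has the optimal rate of convergence, so the question concerns the constant.

The optimal constant was found by Pinsker (1980) for Gaussian white noise, and by Nussbaum (1985) and Golubev and Nussbaum (1990) for regression. It is attained by smoothing with the kernel $K_\beta$ whose Fourier transform is $(1-|\omega|^\beta)_+$. Neumann and Thorarinsdottir (2006) obtained the constant for nonparametric autoregression. They regarded local polynomials as the natural method for the irregular design of that model. However, they could not find a window whose equivalent kernel is close to $K_\beta$, and introduced a modified Priestley–Chao estimator instead. Whether such a window exists at all seems not to have been asked.

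For the risk at a point, the efficiency of local polynomials is well understood; see Fan (1993), Fan *et al.* (1997) and Armstrong and Kolesár (2020). Their equivalent kernels were studied by Müller (1987) and Berlinet (1993). The result closest to ours is due to Sidorenko and Riedel (1993): a kernel that reproduces polynomials of degree $p$ comes from a fit of degree $p$ with nonnegative weights if and only if it has at most $p$ sign changes. For $\beta\ge2$ the kernel $K_\beta$ changes sign infinitely often, which rules out a fixed degree. This argument says nothing when the degree grows. Indeed, the sinc kernel also changes sign infinitely often, and it is a limit of equivalent kernels.

We find an obstruction that does not depend on the degree. It keeps all equivalent kernels at squared distance at least $c/\beta$ from $K_\beta$, and this order is sharp. We turn it into a risk bound for fits whose degree and weights are arbitrary functions of the location and of the unordered design. This step needs a separate argument, because in autoregression the design points are also the responses. The constants in our lower bounds come from compactness and are not explicit.

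## 2. Main Assumptions and Local Polynomial Estimators

Let $X_0,\dots,X_n$ be observations from the stationary Markov chain

$$X_t=m(X_{t-1})+\sigma(X_{t-1})\varepsilon_t .$$

The following assumptions are in force throughout.

**(A1)** The $\varepsilon_t$ are independent and standard normal. The function $\sigma$ is fixed, known and Lipschitz continuous, with $0<C_1\le\sigma\le C_2$.

**(A2)** The function $m$ belongs to the class $\mathcal F$ of measurable functions with $\|m\|_\infty\le C_3$ that have $\beta\in\mathbb N$ generalized derivatives on $(-\delta_0,1+\delta_0)$ and satisfy $\int_{-\delta}^{1+\delta}(m^{(\beta)})^2\le L+\eta(\delta)$ for $0\le\delta<\delta_0$. Here $C_3,L,\delta_0>0$, $\eta\ge0$ and $\eta(0+)=0$.

The transition density $\tau_m(y\mid v)$ is at most $\bar\tau=1/(\sqrt{2\pi}C_1)$. Uniformly in $v$ and $m$, it is Lipschitz in $y$ and bounded away from zero for $y$ in compact sets. The stationary density $\pi_m$ inherits these properties, and Doeblin's condition holds uniformly on $\mathcal F$.

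We write $\|\cdot\|$ and $\|\cdot\|_2$ for the norms of $L_2([0,1])$ and $L_2(\mathbb R)$, and $\widehat K(\omega)=\int K(u)e^{-i\omega u}du$. Put

$$V_m=\int_0^1\frac{\sigma^2(x)}{\pi_m(x)}\,dx,\qquad r_n(m)=\gamma(\beta)L^{\frac1{2\beta+1}}\Big(\frac{V_m}{n}\Big)^{\frac{2\beta}{2\beta+1}},$$

where $\gamma(\beta)=(2\beta+1)^{1/(2\beta+1)}[\beta/(\pi(\beta+1))]^{2\beta/(2\beta+1)}$. An estimator is judged by

$$R_n(\widetilde m_n)=\sup_{m\in\mathcal F}E_m\|\widetilde m_n-m\|^2/r_n(m).$$

Let $\mathcal F_n$ consist of those $m\in\mathcal F$ that vanish outside $[0,1]$ and satisfy $\|m\|_\infty\le n^{-1/7}$. By Doeblin's condition, $V_m\to V_0$ uniformly on $\mathcal F_n$. We use the following lower bound over all estimators:

$$\liminf_{n\to\infty}\ \inf_{\widetilde m_n}\ \sup_{m\in\mathcal F_n}E_m\|\widetilde m_n-m\|^2/r_n(m)\ge1.\tag{2.1}$$

This is Theorem 4.1 of Neumann and Thorarinsdottir (2006) in the form of their (5.15)–(5.17). The functions used there vanish, together with $\beta-1$ derivatives, on a grid of mesh $O(n^{-1/(2\beta+1)})$. They are therefore $O(n^{-1/6})$ and lie in $\mathcal F_n$ for large $n$.

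We now describe the estimators. Let $W$ be a finite positive measure whose support is compact and has at least $p+1$ points. There is a unique real polynomial $Q$ of degree at most $p$ such that

$$\int q\,Q\,dW=q(0)\quad\text{for all polynomials $q$ of degree at most }p.\tag{2.2}$$

Put $u_t=(X_{t-1}-x)/h$ and let $w_t\ge0$. If $q$ minimizes $\sum_{t=1}^nw_t(X_t-q(u_t))^2$ among polynomials of degree at most $p$, then the local polynomial fit at $x$ is

$$q(0)=\sum_{t=1}^n\ell_tX_t,\qquad \ell_t=w_tQ(u_t),\tag{2.3}$$

where $Q$ belongs to $W=\sum_tw_t\delta_{u_t}$. For given $w_t$, the $\ell_t$ do not depend on $h$.

Call a quantity *design-measurable* if it is a measurable function of the order statistics of $X_0,\dots,X_{n-1}$ and of its displayed arguments. Fix a compact interval $J$ containing $[0,1]$ in its interior. A sequence $(\widehat m_n)$ is a *general local polynomial estimator* if there are design-measurable degrees $p_n(x)\ge0$, weights $w_n(x,v)\ge0$ and events $A_n(x)$ with these properties:

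(i) $w_n(x,v)=0$ for $v\notin J$;

(ii) $P_m(A_n(x))\to1$ uniformly in $x\in[0,1]$ and $m\in\mathcal F$;

(iii) on $A_n(x)$, more than $p_n(x)$ of the weights $w_t=w_n(x,X_{t-1})$ are positive, and $\widehat m_n(x)$ is the fit (2.3) of degree $p_n(x)$.

This covers growing degrees, nearest neighbour bandwidths and weights built from an estimate of $\pi_m$.

The *standard* estimator uses a fixed degree $p$ and $w_t=w(u_t)$. Here $w$ is a *window*, that is, a nonnegative, nonzero Lipschitz function with compact support. Let

$$U(u)=(1,u,\dots,u^p)',\qquad M_n(x)=\frac1{nh}\sum_tw(u_t)U(u_t)U(u_t)'.$$

We set the estimator to zero if the smallest eigenvalue of $M_n(x)$ is below $1/\log n$. Its equivalent kernel is $K_{w,p}=Qw$, where $Q$ belongs to $dW=w\,du$. As a tool we also need the average of the standard estimators with bandwidths $h/a_1,\dots,h/a_N$. Its kernel is

$$K(u)=\frac1N\sum_{j=1}^Na_jK_{w,p}(a_ju).\tag{2.4}$$

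Recall that $\|K_\beta\|_2^2=2\beta^2/(\pi(\beta+1)(2\beta+1))$, and define

$$B_\beta(K)=\sup_{\omega\ne0}\frac{|1-\widehat K(\omega)|}{|\omega|^\beta},\qquad \varrho_\beta(K)=\bigg(\frac{B_\beta(K)^{1/\beta}\|K\|_2^2}{\|K_\beta\|_2^2}\bigg)^{\frac{2\beta}{2\beta+1}}.$$

The next lemma is the counterpart of Theorem 4.2 of Neumann and Thorarinsdottir (2006).

**Lemma 2.1.** *Let $\widehat m_n$ be a standard estimator of degree $p\ge\beta-1$, or an average of such estimators, with kernel $K$. Uniformly in $m\in\mathcal F$ and $h\asymp n^{-1/(2\beta+1)}$,*

$$E_m\|\widehat m_n-m\|^2\le\frac{V_m\|K\|_2^2}{nh}+LB_\beta(K)^2h^{2\beta}+o(h^{2\beta}).\tag{2.5}$$

*If $h=a(V_m/(nL))^{1/(2\beta+1)}$, then*

$$R_n(\widehat m_n)\to\big(a^{-1}\|K\|_2^2+a^{2\beta}B_\beta(K)^2\big)/\gamma(\beta),$$

*and the minimum of this limit over $a>0$ is $\varrho_\beta(K)$. For every $\epsilon>0$ there is also a design-measurable bandwidth, not depending on $m$, for which $\limsup_nR_n(\widehat m_n)\le\varrho_\beta(K)+\epsilon$.*

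## 3. Properties of the Equivalent Kernels

Let $\mathbb C_+$ be the open upper half-plane. For real $K\in L_2(\mathbb R)$ and $z\in\mathbb C_+$, put

$$\Phi_K(z)=1+z\int\frac{K(u)}{u-z}\,du=1+iz\int_0^\infty\widehat K(\omega)e^{i\omega z}d\omega.\tag{3.1}$$

The following identity is a variant of the classical formula for the functions of the second kind of a system of orthogonal polynomials.

**Lemma 3.1.** *Let $W$ and $Q$ satisfy (2.2), with $W(\{0\})=0$, and let $\Phi(z)=1+z\int(u-z)^{-1}Q(u)\,dW(u)$. Then*

$$zQ(z)\Phi(z)=H(z):=\int\frac{uz}{u-z}\,Q(u)^2\,dW(u),\tag{3.2}$$

*and $H$ maps $\mathbb C_+$ into $\mathbb C_+$. In particular, $\Phi$ has no zeros in $\mathbb C_+$, and $Q$ has only real zeros.*

The sinc kernel $K_\infty(u)=\sin u/(\pi u)$ has $\Phi_{K_\infty}(z)=e^{iz}$, which has no zeros. For Pinsker's kernel, integration by parts gives

$$\Phi_{K_\beta}(z)=\beta\int_0^1\omega^{\beta-1}e^{i\omega z}d\omega.\tag{3.3}$$

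Its zeros are real for $\beta=1$ and lie in $\mathbb C_+$ for $\beta\ge2$. We need a consequence of this fact that is uniform in $\beta$.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. If $\beta\ge2$, $K\in L_2(\mathbb R)$ is real and $\Phi_K$ has no zeros in $\mathbb C_+$, then*

$$\|K-K_\beta\|_2^2\ge c_0/\beta .$$

The order is sharp, since $\|K_\infty-K_\beta\|_2^2=1/(\pi(2\beta+1))$.

For positive results we use the Gaussian-based kernels of Wand and Schucany (1990), and the familiar fact that a monotone filter is a mixture of projections.

**Lemma 3.2.** (i) *There are numbers $\epsilon_k\to0$ such that, whenever $k>\beta$ and $p\in\{2k-2,2k-1\}$,*

$$\inf_wB_\beta(K_{w,p})^{1/\beta}\|K_{w,p}\|_2^2\le(1-\beta/k)^{-1/2}(1+\epsilon_k)/\pi .$$

(ii) *For all $\beta\ge1$ and $\epsilon>0$ there is a kernel $K$ of the form (2.4), with $p\ge\beta-1$, such that $B_\beta(K)\le1+\epsilon$ and $\|K-K_\beta\|_2\le\epsilon$.*

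## 4. Asymptotic Efficiency in Sobolev Classes

Our main result is that local polynomial estimators stay strictly above the bound (2.1).

**Theorem 4.1.** *There is a constant $c>0$, depending only on $C_1$, $C_2$ and $J$, such that for every $\beta\ge2$ and every general local polynomial estimator,*

$$\liminf_{n\to\infty}R_n(\widehat m_n)\ge1+\frac c\beta .$$

*This remains true if the supremum in $R_n$ is restricted to $\mathcal F_n$.*

Standard estimators already achieve an excess of this order. Let $\varrho_\beta^*$ be the infimum of $\varrho_\beta(K_{w,p})$ over all windows $w$ and all $p\ge\beta-1$.

**Theorem 4.2.** *We have $\varrho_1^*=1$. For $\beta\ge2$, with an absolute constant $c'>0$,*

$$1+\frac{c'}\beta\le\varrho_\beta^*\le1+\frac3{2\beta}.$$

Together with (2.1) and the last assertion of Lemma 2.1, these theorems answer our question.

**Corollary 4.1.** *The infimum of $\limsup_nR_n(\widehat m_n)$ over all general local polynomial estimators equals one if and only if $\beta=1$. For $\beta\ge2$ it lies between $1+c/\beta$ and $1+3/(2\beta)$.*

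**Remark 4.1.** The conclusion concerns a single fit with design-measurable weights. By Lemmas 2.1 and 3.2(ii), averages of fits over finitely many bandwidths come arbitrarily close to Pinsker's bound. Rules that use the pairing of responses with lagged values, such as cross-validation, are not covered by Theorem 4.1. Some restriction of this kind is necessary: with unrestricted weights, a local constant fit can be made equal to any number within the range of the responses used.

The loss in Theorem 4.2 is small for large $\beta$. This requires degrees far above the customary $\beta-1$.

**Theorem 4.3.** *Let $p_\beta\ge\beta-1$. As $\beta\to\infty$, we have $\inf_w\varrho_\beta(K_{w,p_\beta})\to1$ if and only if $p_\beta/\beta\to\infty$.*

**Remark 4.2.** For even $\beta$, the pointwise theory recommends $p=\beta-1$ and $w(u)=(1-u^2)_+$; see Fan *et al.* (1997). The equivalent kernel $K$ is that of Gasser, Müller and Mammitzsch (1985). With $\lambda_\beta=2^{-\beta}\binom{\beta}{\beta/2}$, we show in Section 5 that

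$$\|K\|_2^2=\frac{\beta^2(\beta+1)}{2\beta+1}\lambda_\beta^2,\qquad B_\beta(K)=\frac{\beta+1}{2\beta+1}\,\frac{2^\beta\beta!}{(2\beta)!}\,\lambda_\beta.\tag{4.1}$$

Hence $\varrho_2(K)\approx1.093$ and $\varrho_4(K)\approx1.146$. By Stirling's formula, $\varrho_\beta(K)\to e/2$.

## 5. Proofs

We use the Burkholder–Rosenthal inequalities (Hall and Heyde, 1980, Theorems 2.11 and 2.12) and standard facts about boundary values of analytic functions (Garnett, 1981, Chapters I–III). In terms $O(n^{-\lambda})$, the exponent can be taken arbitrarily large.

**Proof of Lemma 2.1.** Let $|g|\le1$, and let $g$ vanish outside an interval of length $\delta\in[1/n,1]$. Then, for every $s\ge2$,

$$E_m\Big|\sum_{t=0}^{n-1}\big(g(X_t)-E_mg(X_0)\big)\Big|^s\le C_s(n\delta)^{s/2}.\tag{5.1}$$

To see this, let $\mathsf P$ be the transition operator. Since $|\mathsf Pg|\le\bar\tau\delta$, Doeblin's condition gives $\tilde g:=\sum_{j\ge0}(\mathsf P^jg-E_mg(X_0))=g+O(\delta)$. Up to a bounded term, the sum in (5.1) equals $\sum_{t=1}^n(\tilde g(X_t)-\mathsf P\tilde g(X_{t-1}))$. This martingale has bounded increments with conditional variances $O(\delta)$, and (5.1) follows.

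Consider first a single fit. Put $\psi=wU$, $M=\int UU'w$, $e_0=(1,0,\dots,0)'$ and $c_x=M^{-1}e_0/\pi_m(x)$. Let $A$ be the event on which the estimator is not set to zero. Let $\widehat c_x=M_n(x)^{-1}e_0$ on $A$, and $\widehat c_x=0$ otherwise.

We have $E_mM_n(x)=\pi_m(x)M+O(h)$. By (5.1), $M_n(x)=\pi_m(x)M+O(h^{1/2})$ outside an event of probability $O(n^{-\lambda})$. Since $|\widehat c_x|\le\log n$, it follows that $P_m(A^c)=O(n^{-\lambda})$ and $E_m|\widehat c_x-c_x|^4\to0$, uniformly in $x$ and $m$.

Let $w$ be supported in $[-T,T]$, and let $m_x$ be $m$ minus its Taylor polynomial of degree $\beta-1$ at $x$. On $[x-Th,x+Th]$,

$$|m_x|\le\Delta_x:=Ch^{\beta-1/2}\Big(\int_{x-Th}^{x+Th}(m^{(\beta)})^2\Big)^{1/2},$$

and $\int_0^1\Delta_x^2\,dx=O(h^{2\beta})$. By (2.2), $\widehat m_n(x)-m(x)=\widehat c_x'(\xi+\zeta)-m(x)1_{A^c}$, where

$$\xi=\frac1{nh}\sum_t\psi(u_t)\sigma(X_{t-1})\varepsilon_t,\qquad\zeta=\frac1{nh}\sum_t\psi(u_t)m_x(X_{t-1}).$$

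Rosenthal's inequality and (5.1) give $E_m|\xi|^4=O((nh)^{-2})$ and $E_m|\zeta-E_m\zeta|^4=O(\Delta_x^4(nh)^{-2})$. Also,

$$E_m\zeta=\pi_m(x)\int\psi(u)m_x(x+hu)\,du+O(h\Delta_x).$$

Since $K=\psi'M^{-1}e_0$, we obtain

$$E_m\|\widehat m_n-m-Z_K-b_K\|^2=o(h^{2\beta}),\tag{5.2}$$

where

$$Z_K(x)=\frac{\sum_tK(u_t)\sigma(X_{t-1})\varepsilon_t}{nh\,\pi_m(x)},\qquad b_K(x)=\int K(u)m_x(x+hu)\,du .$$

Both terms are linear in $K$, so (5.2) extends to averages. The first is centred, and $E_m\|Z_K\|^2=V_m\|K\|_2^2(1+o(1))/(nh)$.

By Taylor's formula, $b_K(x)=h^\beta\int g_K(v)m^{(\beta)}(x+hv)\,dv$ with a bounded, compactly supported function $g_K$. Inserting exponentials for $m$ shows that $|\widehat g_K(\omega)|=|1-\widehat K(\omega)|/|\omega|^\beta$. Now apply Plancherel's theorem to the restriction of $m^{(\beta)}$ to an $O(h)$-neighbourhood of $[0,1]$. This gives (2.5).

For the converse, fix $\omega>0$, $L'<L$ and $\chi\in C_c^\infty(0,1)$ with $\|\chi\|=1$. Let $h_0=a(V_0/(nL))^{1/(2\beta+1)}$. The function

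$$m(x)=\sqrt{2L'}\,(h_0/\omega)^\beta\chi(x)\cos(\omega x/h_0)$$

lies in $\mathcal F_n$ for large $n$. For this function $h/h_0\to1$ and $h^{-2\beta}\|b_K\|^2\to L'|\widehat g_K(\omega)|^2$. This proves the formula for the limit. Its minimization is elementary.

For the last assertion, note that two kernels with the same moments of orders $0,\dots,\beta-1$ satisfy

$$\sup_\omega\frac{|\widehat K(\omega)-\widehat{K^*}(\omega)|}{|\omega|^\beta}\le\int\frac{|u|^\beta}{\beta!}\,|K(u)-K^*(u)|\,du.\tag{5.3}$$

Estimate $V_m$ by replacing $\pi_m$ with a histogram having $\lceil\log n\rceil$ equal cells in $[0,1]$. Round the logarithm of this estimate to a finite grid of mesh $\delta$ that covers all possible values of $\log V_m$. Use the result in the optimal bandwidth. By (5.1), outside an event of probability $O(n^{-\lambda})$, one of the two grid points enclosing $\log V_m$ is selected.

The two corresponding estimators differ by a small dilation of the kernel. By (5.2) and (5.3), their mean squared distance is at most $\epsilon(\delta)r_n(m)$ for large $n$, where $\epsilon(\delta)\to0$ as $\delta\to0$. The exceptional event is negligible, because the finitely many candidates have polynomially bounded fourth moments. It remains to take $\delta$ small. $\square$

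**Proof of Lemma 3.1.** Since $\int Q\,dW=1$, we have $\Phi(z)=\int u(u-z)^{-1}Q\,dW$. The function $u\mapsto u(Q(u)-Q(z))/(u-z)$ is a polynomial of degree at most $p$ that vanishes at zero. Inserting it into (2.2) gives (3.2). Finally,

$$\operatorname{Im}H(z)=\operatorname{Im}z\int\frac{u^2Q(u)^2}{|u-z|^2}\,dW(u)>0,$$

because $\int Q\,dW=1$ and $W(\{0\})=0$. $\square$

The uniformity in Theorem 3.1 rests on the next lemma. Let $\mathcal Z$ be the class of zero-free analytic functions $f$ on $\mathbb C_+$ such that $\log|f|$ extends continuously to the real axis and $|f(z)|\le e^{a\operatorname{Im}z}$ for some $a=a(f)\ge0$. No common bound on $a(f)$ is assumed. Such a function has boundary values almost everywhere, of modulus at most one.

**Lemma 5.1.** *No sequence in $\mathcal Z$ has boundary values that converge locally in measure to $b(x)=(1-ix)/(1+ix)$.*

**Proof.** *Step 1: a representation.* Write $f\in\mathcal Z$ as $e^{iG}$. Since $G(z)+az$ has nonnegative imaginary part, Nevanlinna's representation gives

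$$G(z)=a_0+a_1z+\int\frac{1+tz}{t-z}(1+t^2)\,\nu(dt),\qquad\nu(dt)=\frac{-\log|f(t)|}{\pi(1+t^2)^2}\,dt .$$

Here $a_0,a_1$ are real, $\nu\ge0$ and $\int(1+t^2)\,d\nu<\infty$. The identity

$$(1+t^2)\frac{1+tz}{t-z}=(1+z^2)\frac{1+tz}{t-z}+(1+tz)(t+z)\tag{5.4}$$

shows that $f=e^{i\theta}F_\nu$, where $\theta$ is a real polynomial of degree at most two and

$$F_\nu(z)=\exp\{i(1+z^2)S_\nu(z)\},\qquad S_\nu(z)=\int\frac{1+tz}{t-z}\,\nu(dt).$$

We use this notation also for measures on $\mathbb R\cup\{\infty\}$, the integrand being $z$ at $t=\infty$. Put $I(f)=\nu(\mathbb R)$.

For $z\in\mathbb C_+$ with $|z|\le R$, the imaginary part of $(1+z^2)(1+tz)/(t-z)$ is bounded below, uniformly in $t$. This is clear for $|t|\ge R+1$, and follows from (5.4) otherwise. Hence the functions $F_\nu$ with $\nu$ of mass at most one are uniformly bounded on bounded subsets of $\mathbb C_+$.

*Step 2: compactness.* Suppose that $f_n=e^{i\theta_n}F_{\nu_n}\in\mathcal Z$ satisfy $I(f_n)\le1$, and that their boundary values converge locally in $L_1$ to a smooth function $\phi$. We claim that, along a subsequence, $\nu_n\to\nu$ weakly on $\mathbb R\cup\{\infty\}$, and that $e^{i\theta}F_\nu$ has boundary values $\phi$ for some real polynomial $\theta$ of degree at most two.

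Choose a weakly convergent subsequence. Then $F_{\nu_n}\to F_\nu$ pointwise in $\mathbb C_+$. If $F$ is analytic and bounded on bounded subsets of $\mathbb C_+$, Green's formula gives

$$\int_{\mathbb R}F\chi\,dx=2i\iint_{\mathbb C_+}F\,\bar\partial\chi\,dx\,dy,\qquad\chi\in C_c^\infty(\mathbb C).$$

By Step 1 and dominated convergence,

$$\int_{\mathbb R}F_\nu\chi=\lim_n\int_{\mathbb R}F_{\nu_n}\chi=\lim_n\int_{\mathbb R}e^{-i\theta_n}\phi\chi .$$

Suppose the nonconstant coefficients of $\theta_n$ were unbounded. Then the last limit would vanish for every $\chi$. This follows from van der Corput's lemma if the quadratic coefficients are unbounded, and from the Riemann–Lebesgue lemma otherwise. So $F_\nu$ would have zero boundary values and vanish identically, contrary to $F_\nu(i)=1$.

The constant coefficients may be reduced modulo $2\pi$. Thus $\theta_n\to\theta$ along a further subsequence, and the claim follows.

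*Step 3: choice of a scale.* Suppose now that $f_n\in\mathcal Z$ and $f_n\to b$ locally in measure. Then $e_n=|f_n-b|/(1+x^2)$ tends to zero in $L_1(\mathbb R)$. By the Hardy–Littlewood inequality, there are points $x_n\in[0,1]$ at which the maximal function of $e_n$ tends to zero. Consequently $|f_n|(x_n)\to1$ and, for every $R$,

$$\sup_{0<r\le1}\int_{-R}^R|f_n(x_n+rt)-b(x_n+rt)|\,dt\to0.\tag{5.5}$$

The functions $z\mapsto f_n(x_n+rz)$ belong to $\mathcal Z$, and their values of $I$ are

$$I_n(r)=\int\frac{-\log|f_n(x_n+rt)|}{\pi(1+t^2)^2}\,dt .$$

This is continuous in $r>0$, and $I_n(0+)=-\frac12\log|f_n|(x_n)\to0$. Put $r_n=1$ if $I_n(1)\le1$. Otherwise, for large $n$, choose $r_n\in(0,1)$ with $I_n(r_n)=1$. We may assume that $x_n\to x_*$ and $r_n\to r_*$. By (5.5), Step 2 applies to $f_n(x_n+r_nz)$ with $\phi(t)=b(x_*+r_*t)$. The uniqueness theorem for boundary values yields

$$\big(1+i(x_*+r_*z)\big)\,e^{i\theta(z)}F_\nu(z)=1-i(x_*+r_*z),\qquad z\in\mathbb C_+ .$$

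If $r_*>0$, this is false at $z=(i-x_*)/r_*$.

If $r_*=0$, then $\nu$ has mass one, and $\theta+(1+z^2)S_\nu$ is a real constant. So $(1+z^2)S_\nu$ is a real polynomial of degree at most two that vanishes at $i$. Hence $S_\nu$ is a real constant, which contradicts $S_\nu(i)=i$. $\square$

**Proof of Theorem 3.1.** First fix $\beta\ge2$. We locate the zeros of (3.3) by the Eneström–Kakeya argument, as in Pólya (1918). Integration by parts gives

$$\frac{iz}{\beta}\,e^{-iz}\Phi_{K_\beta}(z)=1-(\beta-1)\int_0^1\omega^{\beta-2}e^{-iz(1-\omega)}d\omega .$$

If $\operatorname{Im}z\le0$ and $z\ne0$, the subtracted term has modulus less than one. As $\Phi_{K_\beta}(0)=1$, all zeros lie in $\mathbb C_+$.

There is at least one zero. Otherwise Hadamard's theorem would give $\Phi_{K_\beta}(z)=e^{\alpha z}$, whereas (3.3) tends to zero at both ends of the real axis. Convergence of kernels in $L_2$ implies locally uniform convergence of the functions (3.1). By Hurwitz's theorem, the kernels with zero-free $\Phi_K$ are therefore at a positive distance from $K_\beta$.

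If the theorem were false, there would thus be a sequence $\beta\to\infty$ and corresponding kernels $K$, with zero-free $\Phi_K$, such that $\beta\|K-K_\beta\|_2^2\to0$. Put

$$\Psi(z)=e^{1-i\beta z}\,\Phi_K(i+\beta z),$$

and define $\Psi_\beta$ from $K_\beta$ in the same way. The function $\Psi$ is analytic and zero-free in a neighbourhood of the closed upper half-plane. Let $\Pi$ be the standard Cauchy distribution. By (3.1), Plancherel's theorem and $|i+\beta x|^2\le\beta^2(1+x^2)$,

$$\int|\Psi-\Psi_\beta|^2\,d\Pi\le C\beta\|K-K_\beta\|_2^2\to0 .$$

By (3.3) and dominated convergence, uniformly in real $x$,

$$\Psi_\beta(x)=\int_0^\beta(1-t/\beta)^{\beta-1}e^{t/\beta-itx}dt\to\frac1{1+ix}.$$

So $D(x)=|\Psi(x)-(1+ix)^{-1}|$ tends to zero in $L_2(\Pi)$.

The continuous function $k(x)=\log^+|(1-ix)\Psi(x)|$ satisfies

$$k^2\le\log^2(1+|1-ix|D)\le16\,(|1-ix|D)^{1/2}.$$

Since $\int|1-ix|^{2/3}d\Pi<\infty$, Hölder's inequality shows that $k\to0$ in $L_2(\Pi)$. Let $\kappa$ be the analytic function on $\mathbb C_+$ whose real part is the Poisson integral of $k$, with $\kappa(i)$ real. Conjugation is bounded on $L_2$ of the circle, so the boundary values of $\kappa$ tend to zero in $L_2(\Pi)$.

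Now let $f(z)=(1-iz)\Psi(z)e^{-\kappa(z)}$. The harmonic function $\log|f(z)|-\beta\operatorname{Im}z$ is continuous up to the real axis and nonpositive there. It is at most $C\log(2+|z|)$, with $C$ depending on $K$ and $\beta$, because $\operatorname{Re}\kappa\ge0$ and $\Phi_K(z)=O(|z|)$ for $\operatorname{Im}z\ge1$. By the Phragmén–Lindelöf principle, it is nonpositive on $\mathbb C_+$. Thus $f\in\mathcal Z$. But the boundary values of $f$ converge locally in measure to $b$, contrary to Lemma 5.1. $\square$

**Proof of Lemma 3.2.** Let $Y_k>0$ be such that $kY_k^2$ has the gamma distribution with shape $k$ and scale one. Define $\mathcal K_k$ by

$$\widehat{\mathcal K}_k(\omega)=P(Y_k>|\omega|)=e^{-k\omega^2}\sum_{j<k}\frac{(k\omega^2)^j}{j!}.$$

Then $\mathcal K_k$ is $e^{-u^2/(4k)}$ times a polynomial of degree $2k-2$. Its integral is one, and its moments of orders $1,\dots,2k-1$ vanish.

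Let $p\in\{2k-2,2k-1\}$ and $w_T(u)=e^{-u^2/(4k)}(1-|u|/T)_+$. The moment matrices converge as $T\to\infty$, so $K_{w_T,p}\to\mathcal K_k$ in $L_2$ and in $L_1(|u|^\beta du)$. By (5.3), it suffices to prove both assertions with $\mathcal K_k$ in place of $K_{w,p}$.

Let $\alpha$ be independent of $Y_k$ and uniform on the points $a_j=(j/N)^{1/\beta}$, $j=1,\dots,N$. The average (2.4) has Fourier transform $P(\alpha Y_k>|\omega|)$, which is at most $\min(1,\omega^{-2})$. Since $P(\alpha\le s)\le s^\beta$, its value of $B_\beta$ is at most

$$EY_k^{-\beta}\le(EY_k^{-2\beta})^{1/2}=\Big(\frac{k^\beta}{(k-1)\cdots(k-\beta)}\Big)^{1/2}\le(1-\beta/k)^{-\beta/2}.$$

Moreover, $Y_k\to1$ in probability. For $N=1$, dominated convergence gives $\|\mathcal K_k\|_2^2\to1/\pi$, which proves (i). As $N,k\to\infty$, the Fourier transform tends to $(1-|\omega|^\beta)_+$ in $L_2$, which proves (ii). $\square$

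The next lemma shows that design-measurable weights cannot cancel the noise, although the design determines almost the whole set of responses.

**Lemma 5.2.** *There are a constant $c_1>0$, depending only on $C_1,C_2,J$, and events $\Omega_n$ with $\inf_{m\in\mathcal F_n}P_m(\Omega_n)\to1$ such that the following holds for large $n$. For every $m\in\mathcal F_n$ and every real design-measurable function $d(\cdot)$ that vanishes outside $J$,*

$$E_m\Big(\sum_{t=1}^nd(X_{t-1})X_t\Big)^2\ge c_1E_m\Big[1_{\Omega_n}\sum_{t=1}^nd(X_{t-1})^2\Big].$$

**Proof.** In this proof, $c$ denotes positive constants depending only on $C_1,C_2,J$. Let $J_1,J_2$ be fixed closed unit intervals, disjoint from $J$ and at distance one from each other. Call an index $j\ge0$ with $3j+3\le n$ *good* if $X_{3j},X_{3j+3}\in J$, one of $X_{3j+1},X_{3j+2}$ lies in $J_1$, and the other lies in $J_2$.

Condition on the whole sample, except for the order of $X_{3j+1}$ and $X_{3j+2}$ at each good $j$. This determines the good indices and the function $d$. Since the joint density factorizes, the unknown orders are conditionally independent. Both orders have probability at least $c$, because all four values lie in a fixed compact set. Reversing the order at $j$ changes $S=\sum_td(X_{t-1})X_t$ by $\pm d(X_{3j})(X_{3j+2}-X_{3j+1})$. Taking the conditional variance, we get

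$$E_mS^2\ge c\,E_m\sum_{j\text{ good}}d(X_{3j})^2.\tag{5.6}$$

Split $J$ into $\lceil\log^3n\rceil$ equal cells. For a cell $I$, let $n_I$ be the number of $t<n$ with $X_t\in I$, and let $n_I^*$ be the number of good $j$ with $X_{3j}\in I$. Then $E_mn_I\le\bar\tau n|I|$ and $E_mn_I^*\ge cn|I|$. Both variances are $O(n)$ by Doeblin's condition. For a small enough $c$, Chebyshev's inequality and the Gaussian tails show that

$$\Omega_n=\{n_I^*\ge c\,n_I\text{ for all }I\}\cap\Big\{\max_{t\le n}|X_t|\le\log n\Big\}$$

has probability tending to one, uniformly on $\mathcal F_n$.

We now condition differently. Reveal $X_n$ and the order statistics of the design. For each $t<n$, reveal the cell of $X_t$ if $X_t\in J$, and its value otherwise. This determines $d$, the good indices and, for large $n$, the event $\Omega_n$. Only the arrangement of the values within each cell remains random. The probability of an arrangement is proportional to $\pi_m(X_0)\prod_t\tau_m(X_t\mid X_{t-1})$.

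Exchanging two values in one cell affects at most five factors. On $\Omega_n$, it changes the logarithm of the product by

$$O\big(\log^2n\cdot\log^{-3}n+n^{-1/7}\log n\big)=o(1),$$

since $\sigma$ and $\pi_m$ are Lipschitz and $\|m\|_\infty\le n^{-1/7}$. Hence, if $X_{3j}\in I$, each of the $n_I$ design points in $I$ occupies position $3j$ with conditional probability at least $1/(2n_I)$. On $\Omega_n$, the conditional expectation of the sum in (5.6) is therefore at least

$$\sum_{I:\,n_I>0}\frac{n_I^*}{2n_I}\sum_{t:\,X_{t-1}\in I}d(X_{t-1})^2\ge\frac c2\sum_{t=1}^nd(X_{t-1})^2.\qquad\square$$

**Proof of Theorem 4.1.** Fix $\beta\ge2$ and $\epsilon>0$. Define $h$ by $h^{2\beta+1}=V_0\|K_\beta\|_2^2/(2\beta nL)$. Then

$$r_n(0)=\frac{V_0\|K_\beta\|_2^2}{nh}+Lh^{2\beta}\le\frac{V_0}{nh}.$$

By Lemma 3.2(ii) and (2.5), there is an average $\overline m_n$ with bandwidth $h$ and kernel $\overline K$ such that

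$$\|\overline K-K_\beta\|_2^2\le\frac{c_0}{4\beta},\qquad\limsup_n\sup_{m\in\mathcal F_n}\frac{E_m\|\overline m_n-m\|^2}{r_n(0)}\le1+\epsilon.\tag{5.7}$$

The parallelogram identity reads

$$\|\widehat m_n-m\|^2=2\Big\|\frac{\widehat m_n+\overline m_n}2-m\Big\|^2-\|\overline m_n-m\|^2+\frac12\|\widehat m_n-\overline m_n\|^2 .$$

Applying (2.1) to the estimator $(\widehat m_n+\overline m_n)/2$, we obtain

$$\liminf_n\sup_{m\in\mathcal F_n}\frac{E_m\|\widehat m_n-m\|^2}{r_n(m)}\ge1-\epsilon+\frac{\Gamma}{2V_0},\tag{5.8}$$

where

$$\Gamma=\liminf_n\ \inf_{m\in\mathcal F_n,\ x\in[0,1]}nh\,E_m\big(\widehat m_n(x)-\overline m_n(x)\big)^2 .$$

We shall prove that $\Gamma\ge c_1c_2/\beta$, with $c_2=c_0/(16\bar\tau)$. This suffices, since $\epsilon$ is arbitrary and $V_0$ is bounded in terms of $C_1$ and $C_2$.

Take any sequences $m_n\in\mathcal F_n$ and $x_n\in[0,1]$, and put $u_t=(X_{t-1}-x_n)/h$. Let $A_n'$ be the part of $A_n(x_n)$ on which no $u_t$ vanishes and none of the fits in $\overline m_n(x_n)$ is set to zero. This event is design-measurable, and its probability tends to one. On $A_n'$ the two estimators have weights $\ell_t$ and $\bar\ell_t$. Put $d_t=\ell_t-\bar\ell_t$ there, and $d_t=0$ elsewhere. For large $n$, we have $d_t=d(X_{t-1})$ with $d$ as in Lemma 5.2. It is therefore enough to show that

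$$P_{m_n}\Big(nh\sum_td_t^2\ge c_2/\beta\Big)\to1.\tag{5.9}$$

Partition the $u$-axis into intervals of length $\delta_n=1/\log n$. Let $\Omega_n'$ be the event that, in each interval meeting $(J-x_n)/h$, the number of points $u_t$ differs from its expectation by at most $nh\delta_n^2$. By (5.1) and a union bound, $P_{m_n}(\Omega_n')\to1$.

If (5.9) fails, then for infinitely many $n$ there is a sample in $A_n'\cap\Omega_n'$ with $nh\sum_td_t^2<c_2/\beta$. We argue along this deterministic sequence of samples.

Let $D_n$ be the step function that equals $\delta_n^{-1}\sum_{u_t\in I}d_t$ on each interval $I$ of the partition. Define $D_n^*$ in the same way from $|d_t|$. An interval that carries a nonzero $d_t$ contains at most $2\bar\tau nh\delta_n$ points. By the Cauchy–Schwarz inequality,

$$\|D_n\|_2^2\le\|D_n^*\|_2^2\le2\bar\tau\,nh\sum_td_t^2\le\frac{c_0}{8\beta}.$$

Along a subsequence, $D_n$ converges weakly to some $D$ with $\|D\|_2^2\le c_0/(8\beta)$. Locally uniformly in $z\in\mathbb C_+$,

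$$\sum_t\frac{d_t}{u_t-z}=\int\frac{D_n(u)}{u-z}\,du+O\Big(\delta_n\int\frac{D_n^*(u)}{1+u^2}\,du\Big)\to\int\frac{D(u)}{u-z}\,du .$$

On $\Omega_n'$, the measures $(nh\,\pi_{m_n}(x_n))^{-1}\sum_t\delta_{u_t}$ converge vaguely to Lebesgue measure. Applying this to the moment matrices and the weights of the fits in $\overline m_n$, we get

$$\sum_t\frac{\bar\ell_t}{u_t-z}\to\int\frac{\overline K(u)}{u-z}\,du,$$

again locally uniformly. Hence, with $K=\overline K+D$,

$$1+z\sum_t\frac{\ell_t}{u_t-z}\to\Phi_K(z).$$

The left-hand side has no zeros in $\mathbb C_+$, by Lemma 3.1. The limit is not identically zero, since $|\Phi_K(iy)-1|\le\sqrt{\pi y}\,\|K\|_2$. By Hurwitz's theorem, it has no zeros. Theorem 3.1 now gives $\|K-K_\beta\|_2\ge\sqrt{c_0/\beta}$. But by (5.7),

$$\|K-K_\beta\|_2\le\Big(\frac12+\frac1{\sqrt8}\Big)\sqrt{c_0/\beta}.$$

This contradiction proves (5.9). $\square$

**Proof of Theorem 4.2.** The functional $\varrho_\beta$ and the family of kernels $K_{w,p}$ are invariant under dilations. We may therefore assume that $K=K_{w,p}$ has $B_\beta(K)=1$. Then $\operatorname{Re}\widehat K\ge\widehat K_\beta$ on $[-1,1]$, so that $\int(K-K_\beta)K_\beta\ge0$. Hence

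$$\|K\|_2^2\ge\|K_\beta\|_2^2+\|K-K_\beta\|_2^2.\tag{5.10}$$

In particular, $\varrho_\beta^*\ge1$. For $\beta\ge2$, Lemma 3.1 and Theorem 3.1 give $\varrho_\beta^*\ge(1+\pi c_0/\beta)^{4/5}$, which implies the lower bound. Letting $k\to\infty$ in Lemma 3.2(i), and using Bernoulli's inequality, we get

$$\varrho_\beta^*\le\Big(1+\frac{3\beta+1}{2\beta^2}\Big)^{\frac{2\beta}{2\beta+1}}\le1+\frac3{2\beta}.$$

For $\beta=1$, the kernel $K_1$ is the Fejér kernel, which is nonnegative. Let $w(u)=K_1(u)(1-|u|/T)_+$ and $Z=\int w$, so that $K_{w,0}=w/Z$. Then

$$0\le1-\widehat K_{w,0}(\omega)\le\frac1Z\int(1-\cos\omega u)K_1(u)\,du\le\frac{|\omega|}Z,$$

and $\|K_{w,0}\|_2\le\|K_1\|_2/Z$. Since $Z\to1$ as $T\to\infty$, we obtain $\varrho_1^*=1$. $\square$

**Proof of Theorem 4.3.** Sufficiency follows from Lemma 3.2(i) with $k=\lfloor p_\beta/2\rfloor+1$, since $\|K_\beta\|_2^2\to1/\pi$.

Conversely, suppose that kernels $K=K_{w,p_\beta}=Qw$, with $w$ depending on $\beta$, satisfy $B_\beta(K)=1$ and $\varrho_\beta(K)\to1$. By (5.10), $K\to K_\infty$ in $L_2$. So $\Phi=\Phi_K$ converges to $e^{iz}$. By (3.1),

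$$\Phi(z)=-iz\int_0^\infty(1-\widehat K(\omega))e^{i\omega z}d\omega .$$

Let $y=\operatorname{Im}z\in[1,\beta]$. On $[0,1]$ we have $|1-\widehat K(\omega)|e^{-\omega y}\le\omega^\beta e^{-\omega y}\le e^{-y}$. On $[1,\infty)$ we use the Cauchy–Schwarz inequality. This gives $|\Phi(z)|\le C|z|e^{-y}$, with $C$ independent of $\beta$. By Lemma 3.1, the function

$$v(z)=\log|Cz/\Phi(z)|-\operatorname{Im}z$$

is therefore harmonic and nonnegative in the strip $1<y<\beta$.

Fix $y_0>1$. Harnack's inequality in the disc with centre $i\beta/2$ and radius $\beta/2-1$ gives

$$\frac{v(i\beta/2)}\beta\le\frac{v(iy_0)}{y_0-1}\to\frac{\log(Cy_0)}{y_0-1}.$$

As $y_0$ is arbitrary, $v(i\beta/2)/\beta\to0$. By Harnack's inequality again, $v(\beta\zeta)/\beta$ and its gradient tend to zero locally uniformly in $0<\operatorname{Im}\zeta<1$. Thus $(\Phi'/\Phi)(\beta\zeta)\to i$.

The Schwarz–Pick lemma gives $|H'(z)/H(z)|\le1/\operatorname{Im}z$. Taking logarithmic derivatives in (3.2), we obtain $(Q'/Q)(\beta\zeta)\to-i$, locally uniformly in the same strip. Let $x_j$ be the zeros of $Q$, which are real. For every $R>0$,

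$$\pi p_\beta\ge\int_{-R\beta}^{R\beta}\sum_j\frac{\beta/2}{(x-x_j)^2+\beta^2/4}\,dx=-\int_{-R\beta}^{R\beta}\operatorname{Im}\frac{Q'}Q\Big(x+\frac{i\beta}2\Big)dx=2R\beta(1+o(1)).$$

Hence $p_\beta/\beta\to\infty$. $\square$

**Proof of (4.1).** Let $\Lambda_j$ be the Legendre polynomials, so that $|\Lambda_\beta(0)|=\lambda_\beta$. On $[-1,1]$, consider

$$K(u)=\sum_{j<\beta}\frac{2j+1}2\Lambda_j(0)\Lambda_j(u)+\frac\beta2\Lambda_\beta(0)\Lambda_\beta(u)=\frac\beta2\Lambda_\beta(0)\Big(\Lambda_\beta(u)-\frac{\Lambda_{\beta-1}(u)}u\Big).$$

The second equality is the Christoffel–Darboux formula. This function reproduces polynomials of degree $\beta-1$ and vanishes at $\pm1$. So it is the equivalent kernel $(1-u^2)Q(u)$, with $\deg Q=\beta-2$.

Orthogonality and $\Lambda_{\beta-1}'(0)=-\beta\Lambda_\beta(0)$ give the value of $\|K\|_2^2$. With $\mu=\int u^\beta K$, computing $\int K\Lambda_\beta$ in two ways gives

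$$\frac{\beta}{2\beta+1}\Lambda_\beta(0)=\Lambda_\beta(0)+2^{-\beta}\binom{2\beta}\beta\mu .$$

It remains to show that $B_\beta(K)=|\mu|/\beta!$. Letting $\omega\to0$ gives $B_\beta(K)\ge|\mu|/\beta!$.

For the other inequality, let $q$ be the monic multiple of $u^2Q(u)$. Interpolate $e^{-i\omega u}$ at the $\beta$ real zeros of $q$, counted with multiplicity. By the Hermite–Genocchi formula, the error has modulus at most $|\omega|^\beta|q(u)|/\beta!$. Since $Kq$ has constant sign and $\int Kq=\mu$, we get $|\widehat K(\omega)-1|\le|\omega|^\beta|\mu|/\beta!$. $\square$
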